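\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\dto}{\overset{d}{\to}}

\title{A Short Proof of Asymptotic Normality\\ for the Mode Treatment Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mode treatment effect compares the most likely outcome under treatment with the most likely outcome without it. The main theorem of Chang (2020) says that a kernel estimator of this effect is asymptotically normal at the rate $\sqrt{nh^{3}}$. This paper gives a short and elementary proof. Given the covariates and treatments, each estimated density is a weighted sum of independent terms. Pointwise moment bounds for its first derivative, integrated against $(1+s^{2})^{-1}$, then deliver the rate and the limit law of its maximizer together. The proof needs no uniform convergence rates, no linearization of a ratio, no V-statistic projection, and no second derivative of the kernel. It covers more bandwidths than the original theorem and up to four covariates rather than one. I also state the regularity conditions that the original leaves implicit and correct a misprint in the variance.
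\end{abstract}

\section{Introduction}
When an outcome such as earnings is skewed, the effect of a program on the mean may say little about its effect on the typical outcome. Chang (2020) therefore studies the difference between the modes of the two potential outcome distributions. Under strong ignorability, each potential outcome density is an average of conditional densities. The kernel estimator replaces these by Nadaraya--Watson estimates, averages them over the sample, and maximizes the result. Theorem 2 of that paper gives its normal limit.

The original proof, which is the only one I know of, expands the first-order condition of the estimator. It controls the estimated second derivative with the uniform rates of Hansen (2008). It then follows Newey and McFadden (1994, Section 8) to treat the first derivative: it linearizes a ratio, bounds the quadratic remainder by further uniform rates, projects a V-statistic, and removes the covariate smoothing from the projection.

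I replace these operations with two observations. The first is that exchanging two sums turns the estimated density into an ordinary kernel estimator with weights that do not involve the outcomes. Its noise is exactly a sum of conditionally independent terms, so nothing has to be linearized or projected. To find the limit of the noise, it is enough that the weights approach the inverse propensity scores, at any rate.

The second observation is the inequality
\[
\Big|\int_{0}^{t}\rho(s)\,ds\Big|\leq(1+t^{2})\int_{\R}\frac{|\rho(s)|}{1+s^{2}}\,ds\qquad\text{for all }t\in\R. \tag{1.1}
\]
I take $\rho$ to be the derivative of the remainder in a local expansion of the estimated density. The integral on the right does not depend on $t$, and its expectation requires only a bound on $E|\rho(s)|$ for one $s$ at a time. The factor $1+t^{2}$ is absorbed by the curvature of the true density. Hence neither an estimate of the second derivative nor a preliminary rate for the maximizer is needed.

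This paper draws on the studies of kernel mode estimation by Parzen (1962), Eddy (1980), and Romano (1988), and on those of averaged kernel estimators by Newey (1994) and Heckman, Ichimura, and Todd (1998). Conditioning on covariates and treatments is the approach of Abadie and Imbens (2006) to matching. The closest result to my analysis of the weights is Lin and Han (2022, Theorem 4.1), who show that kernel matching weights estimate the propensity odds. Rescaling the estimated density around the mode goes back to Eddy (1980). Yamasaki and Tanaka (2023) stress that such an argument must also rule out maximizers outside the local window, and they keep a twice differentiable kernel; here (1.1) does that job. Passing from a quadratic expansion to its maximizer is standard (Pollard, 1985; Newey and McFadden, 1994, Section 7), and so is bounding a random function by an integral of its derivative. My contribution is to combine these ideas into a short proof.

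\textbf{Plan of the paper.} The framework is in Section 2. Section 3 states the theorems and compares them with the original, and Section 4 concludes. The Appendix contains all proofs.

\section{Notation and Framework}
The data are $n$ independent copies of $(Y,D,X)$. The treatment is $D\in\{0,1\}$, the covariate vector $X$ has support $\cX\subset\R^{d}$ and density $q$, and $Y=DY_{1}+(1-D)Y_{0}$. For $a\in\{0,1\}$, write
\[
\pi_{a}(x)=P(D=a\mid X=x),\qquad p_{a}(x)=\pi_{a}(x)q(x)=P(D=a)f_{X\mid D=a}(x),
\]
with $p_{a}=0$ outside $\cX$. Let $f_{a}(y)$ be the density of $Y_{a}$, and let $f_{a}(y\mid x)$ be the density of $Y$ given $D=a$ and $X=x$. Primes on densities denote derivatives in $y$, and $\|\cdot\|_{k}$ is the Lebesgue $L^{k}$ norm. All assumptions are made for both values of $a$.

\medskip\noindent\textbf{Assumption 1 (Uni-mode).} \textit{There is an interior point $\theta_{a}^{*}$ of the support of $Y_{a}$ such that $\sup_{|y-\theta_{a}^{*}|>\varepsilon}f_{a}(y)<f_{a}(\theta_{a}^{*})$ for every $\varepsilon>0$.}

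\medskip\noindent\textbf{Assumption 2 (Strong ignorability).} \textit{$(Y_{0},Y_{1})\perp D\mid X$ and $0<\pi_{1}(X)<1$.}

\medskip\noindent The parameter of interest is $\Delta^{*}=\theta_{1}^{*}-\theta_{0}^{*}$. It is identified because Assumption 2 gives $f_{a}(y)=E[f_{a}(y\mid X)]$.

\section{The Kernel Estimation}
For a kernel $K$ and a bandwidth $h=h_{n}$, put $K_{h}(y)=h^{-1}K(y/h)$. On $\R^{d}$, put $L(x)=\prod_{l=1}^{d}K(x_{l})$ and $L_{h}(x)=h^{-d}L(x/h)$. Chang's density estimator is
\[
\hat f_{a}(y)=\frac1n\sum_{i=1}^{n}\frac{\sum_{j}1\{D_{j}=a\}L_{h}(X_{i}-X_{j})K_{h}(y-Y_{j})}{\sum_{j}1\{D_{j}=a\}L_{h}(X_{i}-X_{j})}. \tag{3.1}
\]
Let $\hat\theta_{a}$ be any measurable maximizer of $\hat f_{a}$, either over $\R$ or over the set $\cY$ below, and let $\hat\Delta=\hat\theta_{1}-\hat\theta_{0}$. If a denominator vanishes, define the estimators arbitrarily.

\medskip\noindent\textbf{Assumption 3 (Kernel).} \textit{$K$ is bounded, $\int K=1$, $\int uK(u)\,du=0$, and $\int u^{2}|K(u)|\,du<\infty$. It is differentiable, or merely locally absolutely continuous, with $\kappa=\int K'(u)^{2}du<\infty$.}

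\medskip\noindent\textbf{Assumption 4 (Densities).} \textit{For some $c>0$:}
\begin{itemize}
\item[(i)] \textit{$\cX$ is compact and $p_{a}\geq c$ on $\cX$. The densities $f_{a}(\cdot\mid x)$ vanish outside a compact set $\cY$ and are continuous on $\R$ (on $\cY$ is enough if $K\geq0$). Also, $f_{a}(y\mid x)\leq b(x)$ with $E[b(X)]<\infty$.}
\item[(ii)] \textit{$q$ is bounded, and $L_{h}*p_{a}\geq c$ on $\cX$ for all small $h$.}
\end{itemize}

\noindent\textbf{Theorem 1 (Consistency).} \textit{Under Assumptions 1--4, if $h\to0$, $nh^{2}\to\infty$, and $nh^{d}/\ln n\to\infty$, then $\hat\theta_{a}\pto\theta_{a}^{*}$.}

\medskip\noindent\textbf{Assumption 5 (Smoothness).}
\begin{itemize}
\item[(i)] \textit{$f_{a}'(y\mid x)$ exists for $y$ in an open interval $J_{a}\ni\theta_{a}^{*}$. It extends to a bounded function on $J_{a}\times\R^{d}$ with two bounded derivatives in $y$ and two bounded derivatives in $x$. Either $J_{a}=\R$ or $\int|u|^{3}|K'(u)|\,du<\infty$.}
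\item[(ii)] \textit{$\|p_{a}(\cdot+u)-p_{a}\|_{1}\leq C|u|$ for some $C$ and all $u\in\R^{d}$.}
\end{itemize}

\noindent\textbf{Theorem 2 (Asymptotic Normality).} \textit{Let Assumptions 1--5 hold. Define}
\[
M_{a}=E\big[f_{a}''(\theta_{a}^{*}\mid X)\big],\qquad V_{a}=\kappa\,E\left[\frac{f_{a}(\theta_{a}^{*}\mid X)}{\pi_{a}(X)}\right],
\]
\textit{and suppose $M_{a}\neq0$. If $d\leq4$, $nh^{5}\to\infty$, and $nh^{7}\to0$, then}
\[
\sqrt{nh^{3}}\begin{pmatrix}\hat\theta_{1}-\theta_{1}^{*}\\ \hat\theta_{0}-\theta_{0}^{*}\end{pmatrix}\dto N\left(0,\begin{pmatrix}V_{1}/M_{1}^{2}&0\\0&V_{0}/M_{0}^{2}\end{pmatrix}\right),
\]
\textit{and consequently}
\[
\sqrt{nh^{3}}\,(\hat\Delta-\Delta^{*})\dto N\big(0,\;V_{1}/M_{1}^{2}+V_{0}/M_{0}^{2}\big).
\]

This is Theorem 2 of Chang (2020), with three differences in the statement.

First, the bandwidth conditions are weaker. The original ones include $nh^{d+5}/\ln n\to\infty$ and $nh^{7}\to0$. Together these force $d=1$ and $nh^{6}/\ln n\to\infty$, so every dimension and bandwidth allowed there is allowed here.

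Second, the variance of $\hat\Delta$ is printed there as $M_{1}V_{1}M_{1}+M_{0}V_{0}M_{0}$. The inverses are missing, as the two marginal limits in the same theorem indicate.

Third, I list the conditions that the original uses without stating them. Its variances are defined only if $\kappa<\infty$ and $M_{a}\neq0$. Its Steps 1 and 2 use denominators bounded away from zero and a uniform $O(h^{2})$ bias, quoted from results that presuppose bounded densities with two bounded derivatives. Its Step 4 uses a third derivative in $y$ on the whole line. Assumptions 4(ii) and 5 take the place of these requirements. Some added smoothness cannot be avoided: the example at the end of the Appendix satisfies every printed hypothesis, and yet $\sqrt{nh^{3}}\,|\hat\theta_{a}-\theta_{a}^{*}|\pto\infty$.

The added conditions allow the covariate densities to jump at the boundary of $\cX$, where a uniform $O(h^{2})$ bias is not available. For instance, Assumptions 4(ii) and 5(ii) hold if $\cX$ is convex, each $p_{a}$ is Lipschitz and positive on $\cX$, $K\geq0$, and $K(0)>0$. The tail condition in Assumption 5(i) follows from Assumption 3 whenever $K$ has compact support or monotone tails. Thus the Gaussian, biweight, and Epanechnikov kernels are all covered.

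\section{Conclusion}
This paper derives the normal limit of the kernel estimator of the mode treatment effect from an exact weighted representation and one integral inequality. The argument also explains the rate conditions. Undersmoothing, $nh^{7}\to0$, removes the bias. The condition $nh^{5}\to\infty$ makes the estimation error small relative to the bandwidth, and $d\leq4$ makes the random covariate imbalance negligible. The machine learning estimator of Chang (2020) is a separate procedure and is not treated here.

\section*{References}
\begingroup
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{3pt}
\noindent\hspace*{-1.5em}Abadie, A., \& Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. \textit{Econometrica}, 74(1), 235--267.

Chang, N.-C. (2020). Mode treatment effect. arXiv:2007.11606.

Eddy, W. F. (1980). Optimum kernel estimators of the mode. \textit{Annals of Statistics}, 8(4), 870--882.

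Hansen, B. E. (2008). Uniform convergence rates for kernel estimation with dependent data. \textit{Econometric Theory}, 24(3), 726--748.

Heckman, J., Ichimura, H., \& Todd, P. (1998). Matching as an econometric evaluation estimator. \textit{Review of Economic Studies}, 65(2), 261--294.

Lin, Z., \& Han, F. (2022). On regression-adjusted imputation estimators of the average treatment effect. arXiv:2212.05424.

Newey, W. K. (1994). Kernel estimation of partial means and a general variance estimator. \textit{Econometric Theory}, 10(2), 233--253.

Newey, W. K., \& McFadden, D. (1994). Large sample estimation and hypothesis testing. \textit{Handbook of Econometrics}, 4, 2111--2245.

Parzen, E. (1962). On estimation of a probability density function and mode. \textit{Annals of Mathematical Statistics}, 33(3), 1065--1076.

Pollard, D. (1985). New ways to prove central limit theorems. \textit{Econometric Theory}, 1(3), 295--313.

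Romano, J. P. (1988). On weak convergence and optimality of kernel density estimates of the mode. \textit{Annals of Statistics}, 16(2), 629--647.

Van der Vaart, A. W. (2000). \textit{Asymptotic statistics}. Cambridge University Press.

Yamasaki, R., \& Tanaka, T. (2023). Optimal kernel for kernel-based modal statistical methods. arXiv:2304.10046.

\endgroup

\section{Appendix}
I use the continuity of translation in $L^{1}$ and $L^{2}$, the resulting convergence of approximate identities, and three textbook results on i.i.d.\ variables $U_{1},\dots,U_{n}$.
\begin{itemize}
\item \textit{Bernstein's inequality.} If $EU_{1}=0$, $|U_{1}|\leq B$, and $EU_{1}^{2}\leq B$, then for $\eta>0$, $P(|n^{-1}\sum_{j}U_{j}|>\eta)\leq2\exp\{-n\eta^{2}/(2B(1+\eta))\}$.
\item \textit{The uniform law of large numbers} (Newey and McFadden, 1994, Lemma 2.4). If $G(U_{1},y)$ is continuous in $y$ on a compact set and has an integrable envelope, its sample mean converges in probability to its expectation, uniformly on that set.
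\item \textit{The Lindeberg--Feller theorem} (Van der Vaart, 2000, Proposition 2.27). Let the $U_{j}$ be vectors whose law may depend on $n$. If $\mathrm{Var}(U_{1})\to\Sigma$ and $E[|U_{1}|^{2}1\{|U_{1}|>\eta\sqrt n\}]\to0$ for all $\eta>0$, then $n^{-1/2}\sum_{j}(U_{j}-EU_{j})\dto N(0,\Sigma)$.
\end{itemize}

Fix $a$ and drop it from the notation, so that $\theta=\theta_{a}^{*}$, $f=f_{a}$, and so on. Take $b\geq1$ without loss of generality, and let $C$ denote constants that do not depend on $n$, $x$, or $y$. Put $A_{j}=1\{D_{j}=a\}$ and $\hat p(x)=n^{-1}\sum_{j}A_{j}L_{h}(x-X_{j})$. Exchanging the sums in (3.1) gives
\[
\hat f(y)=\frac1n\sum_{j}w_{j}K_{h}(y-Y_{j}),\qquad w_{j}=\frac{A_{j}}{n}\sum_{i}\frac{L_{h}(X_{i}-X_{j})}{\hat p(X_{i})}. \tag{A.1}
\]
The weights depend only on $\cD=(X_{i},D_{i})_{i\leq n}$. Define $w_{j}^{*}=A_{j}/\pi(X_{j})$, which is bounded by Assumption 4, and
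\[
\bar f(y)=E[\hat f(y)\mid\cD],\qquad \xi=\hat f-\bar f.
\]
These functions are locally absolutely continuous, and $\bar f'(y)=E[\hat f'(y)\mid\cD]$ by Fubini's theorem. Here $\hat f'$ is computed from (A.1) with a fixed Borel version of $K'$.

Given $\cD$, the outcomes are independent with densities bounded by $b(X_{j})$. Hence, for $\psi\in L^{2}(\R)$ and any $v_{j}$ that depend only on $\cD$,
\[
\mathrm{Var}\Big(\frac1n\sum_{j}v_{j}\psi(Y_{j})\Bigm|\cD\Big)\leq\frac{\|\psi\|_{2}^{2}}{n}\cdot\frac1n\sum_{j}v_{j}^{2}\,b(X_{j}). \tag{A.2}
\]

\bigskip
\noindent\textit{Proof of Theorem 1.} Step 1 treats the weights, and Step 2 treats the density.

\medskip
\textit{Step 1.} I show that, for a large enough constant $C_{0}$, the $\cD$-measurable event $\cE=\{\min_{i}\hat p(X_{i})\geq c/2,\ \max_{j}|w_{j}|\leq C_{0}\}$ and the weights satisfy
\[
P(\cE)\to1,\qquad\frac1n\sum_{j}|w_{j}-w_{j}^{*}|\,b(X_{j})\pto0. \tag{A.3}
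\]
Let $p_{h}=L_{h}*p=E\hat p$, and consider the three averages
\[
\hat p(x),\qquad\frac1n\sum_{i}|L_{h}(X_{i}-x)|,\qquad\frac1n\sum_{i}\frac{L_{h}(X_{i}-x)}{p_{h}(X_{i})}.
\]
Their summands are bounded by $Ch^{-d}$ and have absolute mean at most $C$, so their variances are at most $Ch^{-d}$. Set $x=X_{j}$ and condition on $X_{j}$. The $j$th term contributes $O(1/(nh^{d}))$, and Bernstein's inequality applies to the rest. Since $n\exp(-\gamma nh^{d})\to0$ for all $\gamma>0$, a union bound shows that each average differs from its mean function by $o_{p}(1)$, uniformly over $x\in\{X_{1},\dots,X_{n}\}$.

The first average gives $\min_{i}\hat p(X_{i})\geq c-o_{p}(1)$. The first two show that replacing $\hat p$ by $p_{h}$ in (A.1) changes the weights by $o_{p}(1)$, uniformly in $j$. The third then gives
\[
\max_{j}|w_{j}-A_{j}\omega_{h}(X_{j})|\pto0,\qquad\omega_{h}(x)=\int_{\cX}L_{h}(z-x)\frac{q(z)}{p_{h}(z)}\,dz.
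\]
Since $|\omega_{h}|\leq C$, we get $P(\cE)\to1$. Next, $p_{h}\to p$ in $L^{1}$ and both are at least $c$ on $\cX$. So $1_{\cX}\,q/p_{h}$, and with it $\omega_{h}$, converges to $1_{\cX}/\pi$ in $L^{1}$. Thus $\omega_{h}(X)-1/\pi(X)$ is bounded and tends to zero in probability. Dominated convergence gives $E[|\omega_{h}(X)-1/\pi(X)|\,b(X)]\to0$, and (A.3) follows by Markov's inequality.

\medskip
\textit{Step 2.} On $\cE$, integrating the conditional variances over $y$ gives
\[
E[\|\xi\|_{2}^{2}\mid\cD]\leq\frac{C_{0}^{2}\|K_{h}\|_{2}^{2}}{n}\leq\frac{C}{nh},\qquad E[\|\xi'\|_{2}^{2}\mid\cD]\leq\frac{C_{0}^{2}\|K_{h}'\|_{2}^{2}}{n}\leq\frac{C}{nh^{3}}.
\]
Therefore $\|\xi\|_{\infty}^{2}\leq2\|\xi\|_{2}\|\xi'\|_{2}=O_{p}(1/(nh^{2}))$. Also, $\bar f$ is the convolution of $K_{h}$ with $n^{-1}\sum_{j}w_{j}f(\cdot\mid X_{j})$. This average converges uniformly to $f$ in probability: by (A.3) we may replace $w_{j}$ with $w_{j}^{*}$, and then the uniform law of large numbers applies on $\cY$. Hence $\|\hat f-K_{h}*f\|_{\infty}\pto0$.

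Now $(K_{h}*f)(\theta)\to f(\theta)$, and $\sup_{|y-\theta|>2\varepsilon}(K_{h}*f)(y)\leq\sup_{|y-\theta|>\varepsilon}f(y)+o(1)$. The latter follows from the boundedness of $f$ if $K\geq0$, and from its uniform continuity otherwise. Assumption 1 now gives $P(|\hat\theta-\theta|>2\varepsilon)\to0$. \qed

\bigskip
\noindent\textit{Proof of Theorem 2.} Since $d\leq4$ and $nh^{5}\to\infty$, we have $nh^{d}\geq n^{1/5}$ eventually, so Theorem 1 and (A.3) apply. Put $r=(nh^{3})^{-1/2}$, and note that $r/h\to0$ and $h^{2}/r\to0$. Fix $\delta>0$ with $[\theta-3\delta,\theta+3\delta]\subset J\cap\cY$. On $J$ we may differentiate $f(y)=E[f(y\mid X)]$ twice under the expectation. As $\theta$ is a maximizer, $f'(\theta)=0$ and $f''(\theta)=M<0$.

There are three steps. Step 1 bounds the conditional bias of $\hat f'$, Step 2 finds the limit of its noise at $\theta$, and Step 3 applies (1.1).

\medskip
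\textit{Step 1.} I show that
\[
\sup_{|y-\theta|\leq\delta}E\big[1_{\cE}\,|\bar f'(y)-f'(y)|\big]=o(r). \tag{A.4}
\]
Fix such a $y$ and write $g(x)=f'(y\mid x)$. The usual bias bound holds:
\[
e(x):=\int K_{h}'(y-z)f(z\mid x)\,dz-g(x)\quad\text{satisfies}\quad|e(x)|\leq Ch^{2}b(x). \tag{A.5}
\]
Indeed, if $J=\R$, integration by parts turns the integral into $\int K(u)f'(y-hu\mid x)\,du$, and Taylor's formula with $\int uK(u)\,du=0$ gives (A.5). Otherwise, apply this argument to $\chi f(\cdot\mid x)$, where $0\leq\chi\leq1$ is smooth, equals one within $2\delta$ of $\theta$, and vanishes beyond $3\delta$. The remaining part $(1-\chi)f(\cdot\mid x)$ contributes at most $b(x)h^{-1}\int_{|u|\geq\delta/h}|K'(u)|\,du\leq Ch^{2}b(x)$.

By the definition of the weights, we have the identity
\[
\bar f'(y)-f'(y)=\frac1n\sum_{j}w_{j}e(X_{j})+\frac1n\sum_{i}\{g(X_{i})-Eg(X)\}+\frac1n\sum_{i}\frac{N_{i}}{\hat p(X_{i})},
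\]
where $N_{i}=n^{-1}\sum_{j\neq i}A_{j}L_{h}(X_{i}-X_{j})\{g(X_{j})-g(X_{i})\}$. On $\cE$, the first two terms have absolute means $O(h^{2})$ and $O(n^{-1/2})$, and the denominators in the third are at least $c/2$. It remains to bound $E|N_{i}|$.

Given $X_{i}=x$, the terms of $N_{i}$ are i.i.d. Since $g$ is Lipschitz,
\[
\mathrm{Var}(N_{i}\mid X_{i}=x)\leq\frac Cn\int L_{h}(u)^{2}|u|^{2}\,du\leq\frac{Ch^{2-d}}{n}.
\]
The conditional mean is $(1-1/n)\int L(u)\,p(x-hu)\{g(x-hu)-g(x)\}\,du$. With $p(x)$ in place of $p(x-hu)$, this is $O(h^{2})$ by Taylor's formula and $\int uL(u)\,du=0$. The error of that replacement is at most
\[
Ch\int|u|\,|L(u)|\,|p(x-hu)-p(x)|\,du,
\]
whose integral against the bounded density $q(x)$ is $O(h^{2})$ by Assumption 5(ii). Altogether, the left side of (A.4) is at most
\[
C\big(h^{2}+n^{-1/2}+n^{-1/2}h^{1-d/2}\big)=Cr\big(\sqrt{nh^{7}}+h^{3/2}+h^{(5-d)/2}\big)=o(r).
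\]

\medskip
\textit{Step 2.} Let $S=\xi'(\theta)/r$, written $S_{a}$ when both groups appear. I show that
\[
(S_{1},S_{0})\dto N\big(0,\mathrm{diag}(V_{1},V_{0})\big). \tag{A.6}
\]
By (A.2), replacing $w_{j}$ with $w_{j}^{*}$ changes $S$ by a conditionally centered variable with conditional variance at most $\kappa n^{-1}\sum_{j}(w_{j}-w_{j}^{*})^{2}b(X_{j})$. This is $o_{p}(1)$ by (A.3). Hence
\[
S=\frac1{\sqrt n}\sum_{j}(\zeta_{j}-m_{j})+o_{p}(1),\qquad\zeta_{j}=\frac{w_{j}^{*}}{\sqrt h}K'\Big(\frac{\theta-Y_{j}}{h}\Big),\quad m_{j}=E[\zeta_{j}\mid X_{j},D_{j}].
\]
We have $|m_{j}|\leq Ch^{3/2}b(X_{j})$ by (A.5), and $m_{j}^{2}\leq Cb(X_{j})$ by Jensen's inequality. So $Em_{j}^{2}\to0$ by dominated convergence. We may therefore replace $m_{j}$ by its mean $E\zeta_{j}$, which tends to zero. Dominated convergence also gives
\begin{gather*}
E\zeta_{j}^{2}=E\Big[\frac1{\pi(X)}\int K'(u)^{2}f(\theta-hu\mid X)\,du\Big]\to V,\\
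E\big[\zeta_{j}^{2}1\{|\zeta_{j}|>\eta\sqrt n\}\big]\leq C\int K'(u)^{2}\,1\{C|K'(u)|>\eta\sqrt{nh}\}\,du\to0.
\end{gather*}
For each $j$, the variable $\zeta_{j}$ is zero for at least one of the two groups. So the pair satisfies the Lindeberg condition and its covariance tends to zero. The Lindeberg--Feller theorem gives (A.6).

\medskip
\textit{Step 3.} For $|rs|\leq\delta$, define
\[
\rho(s)=\frac{(\hat f'-f')(\theta+rs)}{r}-S=\frac{(\bar f'-f')(\theta+rs)}{r}+\frac{\xi'(\theta+rs)-\xi'(\theta)}{r},
\]
and let $\rho(s)=0$ otherwise. Apply (A.4) to the first fraction on the right. Apply (A.2) with $\psi=K_{h}'(\theta+rs-\cdot)-K_{h}'(\theta-\cdot)$ to the second. This gives
\[
E\big[1_{\cE}|\rho(s)|\big]\leq o(1)+C\,\|K'(\cdot+rs/h)-K'\|_{2},
\]
where $o(1)$ and $C$ do not depend on $s$. The right side is bounded. It tends to zero for each fixed $s$, because $r/h\to0$ and translation is continuous in $L^{2}$. By Fubini's theorem, dominated convergence, and $P(\cE)\to1$,
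\[
\epsilon_{n}:=\int_{\R}\frac{|\rho(s)|}{1+s^{2}}\,ds\pto0.
\]
Let $Q(t)=r^{-2}\{\hat f(\theta+rt)-\hat f(\theta)\}$. By (1.1), simultaneously for all $|rt|\leq\delta$,
\[
\Big|Q(t)-\frac{f(\theta+rt)-f(\theta)}{r^{2}}-St\Big|=\Big|\int_{0}^{t}\rho(s)\,ds\Big|\leq\epsilon_{n}(1+t^{2}).
\]
Since $f(\theta+v)-f(\theta)=Mv^{2}/2+o(v^{2})$, every random $t$ with $rt\pto0$ satisfies
\[
Q(t)=\tfrac12Mt^{2}+St+o_{p}(1)(1+t^{2}).
\]
This applies to $\hat t=(\hat\theta-\theta)/r$ by Theorem 1. It also applies to $\tilde t=-S/M$, which is $O_{p}(1)$ by Step 2. Because $\hat\theta$ is a maximizer, with probability tending to one,
\[
0\leq Q(\hat t)-Q(\tilde t)=-\tfrac12|M|(\hat t-\tilde t)^{2}+o_{p}(1)\{1+(\hat t-\tilde t)^{2}\}.
\]
Hence $\hat t-\tilde t\pto0$. That is, $\sqrt{nh^{3}}\,(\hat\theta_{a}-\theta_{a}^{*})=-S_{a}/M_{a}+o_{p}(1)$ for both groups, and (A.6) gives both claims. \qed

\bigskip
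\noindent\textit{Example (a continuous second derivative is not enough).} This example supports the discussion in Section 3 and is not used in the proofs. Let $X$ be uniform on $[0,1]$, let $D$ be a fair coin, and let $X$, $D$, $Y_{0}$, $Y_{1}$ be independent. Give both potential outcomes a continuous, compactly supported density $f$ with unique mode $0$ and
\[
f(y)=f(0)-y^{2}+\mathrm{sign}(y)|y|^{5/2}\quad\text{near }0.
\]
Let $K$ be a smooth, symmetric, compactly supported density, and take $h=n^{-2/13}$. Then $f''$ is continuous near $0$ and $M=-2$. All printed hypotheses of Chang's Theorem 2 hold, as do those of Theorem 1 above.

The weights average to one, so $\bar f=K_{h}*f$. Uniformly over bounded $s$,
\[
\frac{\bar f'(rs)}{r}=-2s+\frac52\sqrt{nh^{6}}\int K(u)\,|u-rs/h|^{3/2}\,du\to\infty.
\]
For fixed $T$, (A.2) and (A.3) give $\int_{-T}^{T+1}|\xi'(rs)|\,r^{-1}ds=O_{p}(1)$. Integrating $\hat f'(rs)/r$ from $t$ to $T+1$ then shows that $\hat f(r(T+1))>\max_{|t|\leq T}\hat f(rt)$ with probability tending to one. Since $T$ is arbitrary, $\sqrt{nh^{3}}\,|\hat\theta|\pto\infty$.

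\end{document}
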